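# Oracle-Efficient Stable Transduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an oracle for weighted empirical risk minimization can be turned, in polynomial time, into a transductive algorithm with a nearly optimal trade-off between uniform stability and accuracy. For a class of VC dimension $d$, with $m$ training points and $u$ test points, the algorithm outputs a convex combination of hypotheses. It has any prescribed stability $\beta\in[1/m,1]$ and exceeds the least empirical error by $O(d\log^{11}(m+u)/(\beta m))$. The known general construction with this trade-off takes time exponential in $d$, and the known efficient one gives only $\sqrt{d/(\beta m)}$. The result extends to real-valued classes with piecewise linear, convex, Lipschitz losses. For inductive learning of VC classes we give a simpler efficient algorithm, which loses a further factor of $\sqrt d$.

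## 1 Introduction

A transductive learner sees $m+u$ points, receives the labels of $m$ of them, and predicts the rest. It has *uniform stability* $\beta$ if exchanging any training point with any test point moves each of its soft predictions by at most $\beta$. El-Yaniv and Pechyony [12] introduced this notion and derived an error bound from it. They found that the algorithms they regarded as useful were not stable enough for that bound, and so turned to a weaker notion.

We ask whether this obstacle is inherent. If we can fit a hypothesis class to data efficiently, can we also fit it stably and efficiently?

For a class of VC dimension $d$, two general constructions are known. The first averages the results of empirical risk minimization (ERM) over subsamples of about $\beta m$ points [23]. It is efficient given ERM, but it loses $\sqrt{d/(\beta m)}$ in accuracy. Balancing this loss against $\beta$ yields the rate $(d/m)^{1/3}$. The second, due to Dagan and Feldman [11], loses only about $d/(\beta m)$, and so recovers the rate $\sqrt{d/m}$ up to logarithms. However, it samples from a net of the class whose size is exponential in $d$.

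We obtain the accuracy of the second construction, up to a factor polylogarithmic in $m+u$, in polynomial time with a weighted ERM oracle. Apart from its dimension, no structure of the class is needed. The same algorithm handles real-valued classes and piecewise linear, convex, Lipschitz losses, with a covering-number parameter in place of $d$. For VC classes and $d/m\le\beta\le\min\{1/2,\sqrt{d/m}\}$, its excess test error is optimal up to the logarithmic factor among all $\beta$-stable algorithms, efficient or not.

The algorithm never builds a net. It repeatedly halves the width, in the supremum norm, of a convex set of candidate predictions. Each halving takes a polylogarithmic number of draws from log-concave distributions. Their dimension is controlled by the *logarithm* of the size of a net.

This construction uses the known test points in an essential way. In induction we prove a weaker result, with $d^{3/2}$ in place of $d$.

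## 2 Related Work

Uniform stability is due to Bousquet and Elisseeff [6]. Later inductive bounds [14, 7, 22] show that stability of order $1/\sqrt m$ already gives high-probability generalization at that rate, so this range of $\beta$ is of particular interest. In transduction, stability has been established for specific regularization algorithms [3, 10]. Bagging makes any bounded algorithm stable under the removal of *most* training points [24], but this does not give uniform stability.

Shalev-Shwartz et al. [23] used subsampling to derive stable learners from arbitrary ones. Dagan and Feldman [11] determined the sample complexity of uniformly stable learning of VC classes up to logarithms; see also [16]. Their algorithm applies the exponential mechanism [20] to a net. An ERM oracle supplies minimizers, and gives no evident way to draw the samples that this mechanism needs.

Reductions to ERM have been studied in transductive online learning [17] and in private learning. The private learners of [21] require a small set of points that distinguishes all hypotheses. Those of [4] use public unlabeled data and have larger polynomial sample bounds. To our knowledge, no earlier polynomial-time reduction attains the trade-off of [11] for all VC classes.

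Several of our ingredients are borrowed. Log-concave sampling implements the exponential mechanism in [2], at a cost proportional to the ambient dimension. Shrinking the feasible set in phases appears in [13], and combining exponential weights across scales appears in [8]. The dyadic search for large coordinates comes from data streams [9]. The new step is Lemma 4, which halves the width of a general convex class using few low-dimensional samples.

## 3 Problem Setup and Preliminaries

We use the setting of [12]. A full sample $x_1,\dots,x_N$ is given, where $N=m+u$ and $m,u\ge1$. Each index $i$ has an unknown label $y_i\in\{\pm1\}$. The learner receives the labels on a uniformly random $m$-subset $S$ of the indices, and outputs $f\in[-1,1]^N$.

The loss $\ell(t,y)\in[0,1]$ is convex and 1-Lipschitz in $t$. For statements about running time it is also piecewise linear, with explicitly given rational pieces. The main example is the *linear loss* $(1-yt)/2$. It equals the expected 0/1 loss of a random label with mean $t$. We write $\hat R_m(f)$, $R_u(f)$ and $R_N(f)$ for the average loss on the training set, the test set and the full sample.

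**Definition 1 (Uniform Transductive Stability, [12]).** *An algorithm has stability $\beta$ if, for every labeling and every training set, exchanging one training point with one test point changes its output by at most $\beta$ in $\|\cdot\|_\infty$.*

Exchanging a uniformly random pair preserves the distribution of $S$ and turns a uniform training point into a uniform test point. Hence the output $f$ of a $\beta$-stable algorithm satisfies
$$\mathbf E R_u(f)\le \mathbf E\hat R_m(f)+\beta. \tag{1}$$

Let $\mathcal H$ be a class of functions into $[-1,1]$ whose values on the full sample are rationals of bit length at most $b$. Let $K\subseteq[-1,1]^N$ be the convex hull of the vectors $(h(x_1),\dots,h(x_N))$, $h\in\mathcal H$. Let $\mathcal E(\delta)$ be the natural logarithm of the least size of a $\delta$-cover of $K$ in $\|\cdot\|_\infty$. The *width* of a subset of $K$ is its diameter in this norm.

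**Definition 2 (ERM Oracle).** *Given finitely many points $t_i$ and rational weights $w_i$, the oracle returns an $h\in\mathcal H$ minimizing $\sum_iw_ih(t_i)$.*

For a binary class this is minimization of a weighted 0/1 error. *Oracle-polynomial time* means time polynomial in $N$, $b$ and the description lengths of the loss and the parameters, with an oracle call counted as one step.

Throughout, $L=\lfloor\log_2N\rfloor+1\ge2$. The letter $C$ denotes absolute constants, and TV denotes total variation distance. We need two standard algorithmic facts.

**Lemma 1 ([15], Chapter 6).** *Suppose that a polytope has rational vertices of known bit length and a linear optimization oracle. Then any linear program consisting of membership in this polytope, auxiliary variables and explicit rational inequalities can be solved in oracle-polynomial time. Within the same time, a rational point of the polytope can be written as a convex combination of vertices.*

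**Lemma 2 ([19]).** *Let $\Theta\subset\mathbb R^k$ be a convex body with a membership oracle, lying between known concentric balls of radii $r$ and $R$. Let $G:\Theta\to[0,1]$ be convex, with an evaluation oracle. The density on $\Theta$ proportional to $e^{-G/\tau}$ can be sampled to within TV distance $\zeta$ in time polynomial in $k$, $R/r$, $1/\tau$ and $1/\zeta$.*

## 4 A Sequential Stability Bound

We begin with a simple algorithm for binary classes. It does not look at the test points, so it also applies to induction. Let $\mathcal H$ have VC dimension $d\ge1$, and use the 0/1 loss. For $\beta\in(0,1]$ set
$$k=\lfloor\beta m/2\rfloor,\qquad \Lambda=d\ln(2ek/d),\qquad \eta=\beta/\sqrt{2\Lambda},\qquad \tau=2/(m\eta).$$

Draw $t_1,\dots,t_k$ independently and uniformly from the training points. For a string $\sigma$ of at most $k$ signs, let
$$V(\sigma)=\min\{\hat R_m(h):h\in\mathcal H,\ h(t_i)=\sigma_i\text{ for all }i\le|\sigma|\},$$
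where $\min\emptyset=\infty$. One oracle call computes $V(\sigma)$, by placing large weights on the constrained points.

Starting from the empty string, append a sign $y$ with probability proportional to $e^{-V(\sigma y)/\tau}$, and repeat until the string has length $k$. Output the hypothesis returned by the oracle on the labeled points $(t_i,\sigma_i)$ alone.

**Theorem 1.** *Suppose $k\ge d$. The algorithm makes at most $2k+1$ oracle calls. Replacing one training example by any other example changes the distribution of its output $h$ by at most $\beta$ in TV distance. For every training set,*
$$\mathbf E\hat R_m(h)\le\min_{\mathcal H}\hat R_m+\frac{C\Lambda^{3/2}}{\beta m}.$$

**Proof:** Fix $t_1,\dots,t_k$. By Sauer's lemma the final string has at most $e^\Lambda$ possible values, so its entropy is at most $\Lambda$.

Let $p(y\mid\sigma)$ be the probability of appending $y$. Since $V(\sigma)=\min_yV(\sigma y)$,
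$$V(\sigma y)-V(\sigma)\le\tau\ln\frac1{p(y\mid\sigma)}.$$
Summing over the steps and taking expectations shows that the final string satisfies $\mathbf EV(\sigma)\le\min_{\mathcal H}\hat R_m+\tau\Lambda$.

The output agrees on $t_1,\dots,t_k$ with a hypothesis attaining $V(\sigma)$. For $\epsilon\ge8/k$, consider the event that some two hypotheses agree on these points but differ on more than an $\epsilon$-fraction of the training set. By the double sampling bound [5], its probability is at most $2e^{2\Lambda}2^{-\epsilon k/2}$. Integrating over $\epsilon$, the last step costs at most $C\Lambda/k$ in expectation. This proves the error bound.

Now replace one example. Its index is drawn with probability at most $\beta/2$. Otherwise the points $t_i$ are the same in both runs. Each finite value of $V$ then changes by at most $1/m$, and the log-odds of each unforced step change by at most $\eta\le1$.

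The Kullback–Leibler divergence between two Bernoulli laws is the Bregman divergence of $\psi(a)=\ln(1+e^a)$ between their log-odds. Since $|\psi'''|\le\psi''$, a step with probabilities $(p,1-p)$ contributes at most
$$\tfrac12\eta^2e^\eta p(1-p)\le\eta^2\Big(p\ln\tfrac1p+(1-p)\ln\tfrac1{1-p}\Big).$$
Here we used that the entropy in parentheses is at least $2p(1-p)$. By the chain rules for divergence and entropy, the total divergence is at most $\eta^2\Lambda=\beta^2/2$. Pinsker's inequality bounds the TV distance of the strings by $\beta/2$. The output is a function of the string and the points $t_i$. $\square$

In particular, the mean prediction is $2\beta$-stable. The extra factor $\sqrt\Lambda$ arises because up to about $\Lambda$ uncertain decisions are made one after another. In the next section we make many decisions in a single draw.

## 5 A Near-Optimal Stability Bound

In this section all samples are exact; Section 6 treats the computation. Write $c=\hat R_m$. We work with nonempty polytopes $P$ whose points consist of a vector $f\in K$ and possibly some auxiliary variables. The function $c$ acts on the $f$ component, and $\mu(P)$ denotes its minimum on $P$.

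Our basic operation fixes several linear functionals to within a resolution $\delta$.

**Definition 3 (The `pin` Routine).** *Given $P$, linear functionals $a_1,\dots,a_k$ and numbers $\delta,\tau>0$, let*
$$P_\theta=\{z\in P:|a_i(z)-\theta_i|\le\delta/2\text{ for all }i\},\qquad \Theta=\{\theta\in\mathbb R^k:P_\theta\ne\emptyset\}.$$
*Draw $\theta\in\Theta$ with density proportional to $e^{-G(\theta)/\tau}$, where $G(\theta)=\mu(P_\theta)$. Round each $\theta_i$ to the nearest multiple $\bar\theta_i$ of $\delta$. Release $\bar\theta$, and replace $P$ by*
$$P'=\{z\in P:|a_i(z)-\bar\theta_i|\le\delta\text{ for all }i\}.$$

The set $\Theta$ is the sum of the image of $P$ and a cube of side $\delta$. It is therefore a convex body that does not depend on $c$. The new polytope contains $P_\theta$, so it is nonempty. A call with no functionals does nothing.

**Lemma 3.** *(a) $\mathbf E\mu(P')\le\mu(P)+k\tau$.*

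*(b) Let $c'$ be another cost such that the values of $c-c'$ on $P$ lie in an interval of length $\omega$. Then the releases under $c$ and $c'$ are within TV distance $\omega/\tau$.*

**Proof:** Part (a) is a standard property of log-concave densities (cf. [18]). The function $G$ is convex and has minimum $\mu(P)$. Translate a minimizer to the origin, and put $U=(G-\mu(P))/\tau$. For $\lambda\in(0,1)$ we have $\lambda\Theta\subseteq\Theta$ and $U(\lambda\theta)\le\lambda U(\theta)$. Hence
$$\int_\Theta e^{-U}\ge\lambda^k\int_\Theta e^{-\lambda U}.$$
Dividing by the left side and using Jensen's inequality gives $1\ge\lambda^ke^{(1-\lambda)\mathbf EU}$. Letting $\lambda\to1$ yields $\mathbf EU\le k$. Finally, $\mu(P')\le G(\theta)$.

For (b), both costs are minimized over the same sets $P_\theta$. So the values of $G-G'$ also lie in an interval of length $\omega$. The ratio of the normalized densities is then at least $e^{-\omega/\tau}$ everywhere, and their TV distance is at most $1-e^{-\omega/\tau}\le\omega/\tau$. $\square$

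Pinning all $N$ coordinates would cost $N\tau$, which is too much. Pinning a few random coordinates determines *most* of the others approximately. That is not enough either, because the exchanged point may be an exception, and the exceptions vary over the polytope.

The next routine deals with the exceptions. It maintains a guess $g$, and in each round it halves the number of coordinates on which any candidate can be far from $g$. Let $\mathrm{ref}(Q)$ denote the lexicographically smallest point of $Q$.

**The `halve` routine.** The input is a polytope $Q\subseteq K$ of width at most $\alpha\le2$, a temperature $\tau$ and a number $D\ge1$. Put
$$\delta=\frac{\alpha}{36L},\qquad q=\Big\lceil\frac{6D}{\delta^2}\Big\rceil .$$
All calls to `pin` use these $\delta$ and $\tau$. Rounding is always coordinatewise, to the nearest multiple of $\delta$. Let $g$ be $\mathrm{ref}(Q)$, rounded. For $s=0,\dots,L-1$ perform the following round.

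1. Put $r=N/2^s$ and $\rho=9s\delta$. Define the *residual* of a vector $f$ by
$$e_i(f)=\operatorname{sign}(f_i-g_i)\,(|f_i-g_i|-\rho)_+ .$$
2. Form a set $T$ by including each of the $N$ indices independently with probability $\min\{1,q/r\}$. Let
$$P=\Big\{(f,v):f\in Q,\ \ v_i\ge|e_i(f)|\text{ for }i\in T,\ \ \sum_{i\in T}v_i\le4q\alpha\Big\}.$$
If $P$ is empty, abort.
3. If $T$ is nonempty, declare it a *heavy* block. While some heavy block has more than one element, replace every such block by two halves whose sizes differ by at most one. Make a single call to `pin` on the sums $\sum_{i\in I}v_i$, over all the new halves $I$. A half is heavy if its released value is at least $2\delta$, and *light* otherwise.
4. Make one call to `pin` on the coordinates $f_i$ for which $\{i\}$ is heavy.
5. Replace $Q$ by the projection of $P$ onto $f$. Replace $g$ by $g+e(\mathrm{ref}(Q))$, rounded.

After the last round, return $Q$ if its width is at most $\alpha/2$, and abort otherwise.

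The set in step 2 is a polytope, since $v_i\ge|e_i(f)|$ amounts to three linear inequalities. The training set enters the routine only through the draws made by `pin`.

**Lemma 4.** *The routine makes at most $2L^2$ calls to `pin`, each with at most $288Lq$ functionals. Let $\Delta$ be the total increase of $\mu(Q)$ if the routine returns, and let $\Delta=1$ if it aborts. If $\mathcal E(\delta)\le D/\delta^2$, then*
$$\mathbf E\Delta\le576L^3q\tau+2Le^{-324L^2}. \tag{2}$$

**Proof:** *Number and size of the calls.* A round makes at most $L$ calls in step 3 and one in step 4. This gives at most $L(L+1)\le2L^2$ calls in total.

If a half $I$ is declared heavy, then $\sum_{i\in I}v_i\ge\delta$ throughout the current polytope, which is nonempty. The $v_i$ are nonnegative and sum to at most $4q\alpha$. So there are at most $4q\alpha/\delta=144Lq$ disjoint heavy blocks, and each call involves at most twice as many functionals.

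*The residual is determined on $T$.* After step 3, every $i\in T$ either lies in a light block or forms a heavy singleton. A light block has released value at most $\delta$, so its members satisfy $|e_i(f)|\le v_i\le2\delta$. For a heavy singleton, step 4 confines $f_i$ to an interval of length $2\delta$. The residual $e_i$ is a 1-Lipschitz function of $f_i$. Therefore the set $Q'$ obtained at the end of the round satisfies
$$|e_i(f)-e_i(f')|\le4\delta\qquad\text{for all }f,f'\in Q'\text{ and }i\in T. \tag{3}$$

*The invariant.* We show that, outside a small failure event, the following holds at the start of round $s$:
$$\big|\{i:|f_i-g_i|>9s\delta\}\big|\le N/2^s\qquad\text{for every }f\in Q. \tag{4}$$
This is trivial for $s=0$. Condition on a history for which (4) holds at round $s$. Then $Q$, $g$ and the map $e$ are fixed before $T$ is drawn.

Fix a $\delta$-cover of $K$ of size at most $e^{D/\delta^2}$. For two of its members $\phi,\phi'$, let
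$$Z(\phi,\phi')=\{i:|e_i(\phi)-e_i(\phi')|>6\delta\}.$$
Also fix a minimizer $f^*$ of $c$ on $Q$. We say that the round *fails* if either of the following occurs:

- (i) $T$ is disjoint from some $Z(\phi,\phi')$ that has more than $r/2$ elements;
- (ii) $e(f^*)$ has more than $2q$ nonzero coordinates in $T$.

A fixed set with more than $r/2$ elements is missed with probability at most $e^{-q/2}$. So (i) has probability at most $e^{2D/\delta^2-q/2}\le e^{-D/\delta^2}$. By (4), the count in (ii) is a binomial variable with mean at most $q$. By the Chernoff bound, (ii) has probability at most $e^{-q/3}$. Since $D/\delta^2\ge324L^2$, the round fails with probability at most $2e^{-324L^2}$. Suppose that it does not fail.

First, step 2 does not increase the minimum cost. Let $I_i$ be the range of the $i$th coordinate on the input polytope; it has length at most $\alpha$. Each update moves $g_i$ toward a point of $I_i$, without passing it, and then rounds. Hence $g_i$ stays within $L\delta$ of $I_i$, and $|e_i(f^*)|\le2\alpha$. It follows that $\sum_{i\in T}|e_i(f^*)|\le4q\alpha$. So $f^*$ extends to a point of $P$, and $P$ is nonempty.

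Second, the invariant is preserved. Take any $f\in Q'$, and let $f^\circ=\mathrm{ref}(Q')$. Choose $\phi,\phi'$ in the cover within $\delta$ of $f,f^\circ$ respectively. By (3), $Z(\phi,\phi')$ is disjoint from $T$, so it has at most $r/2$ elements. Outside this set, $|e_i(f)-e_i(f^\circ)|\le8\delta$. There the new guess $g'$ satisfies
$$|f_i-g'_i|\le|f_i-g_i-e_i(f)|+|e_i(f)-e_i(f^\circ)|+\delta/2\le\rho+9\delta .$$
This is (4) for $s+1$.

*Conclusion.* If no round fails, then (4) holds with $s=L$. Since $N/2^L<1$, every remaining $f$ is within $9L\delta=\alpha/4$ of $g$ in every coordinate, and the routine does not abort. In this case the minimum cost increases only in calls to `pin`.

In all cases, therefore, $\Delta$ is at most the sum of the increases in the calls to `pin`, plus the indicator that some round fails. By Lemma 3(a), each increase has conditional expectation at most $288Lq\tau$. A union bound over the first failing round gives (2). $\square$

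We now apply `halve` repeatedly. A narrow polytope helps stability in two ways. An exchange perturbs the cost on it by nearly a constant, and two runs that separate inside it still produce close outputs. Together these effects allow a temperature proportional to $\alpha^2$, which offsets the growth of $q$ like $\alpha^{-2}$.

**The algorithm.** Given $\beta\in[1/m,1]$ and $D\ge1$, set
$$\alpha_j=2^{1-j},\qquad \tau_j=\frac{48L^3\alpha_j^2}{\beta m},\qquad J=\lceil3+\log_2(1/\beta)\rceil .$$
Start from $Q_0=K$. At *level* $j=0,\dots,J-1$, obtain $Q_{j+1}$ by applying `halve` to $Q_j$ with parameters $\alpha_j,\tau_j,D$. If it aborts, stop and output $\mathrm{ref}(Q_j)$. If no level aborts, output a minimizer of $c$ on $Q_J$.

**Theorem 2.** *Suppose that*
$$\delta^2\mathcal E(\delta)\le D\qquad\text{for all }\delta\in[\beta/(144L),\,1]. \tag{5}$$
*Then, for every labeled training set, the output $f\in K$ satisfies*
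$$\mathbf E\hat R_m(f)\le\min_K\hat R_m+\frac{CDL^9}{\beta m}. \tag{6}$$
*For any two training sets that differ by one exchange, the outputs $f,f'$ can be coupled so that $\mathbf E\|f-f'\|_\infty\le\beta/2$.*

**Proof:** We have $J\le L+3\le3L$ and $\alpha_J\le\beta/4$. Also $\alpha_j>\beta/4$ for $j<J$, so (5) makes Lemma 4 applicable at every level.

At level $j$ we have $q\le CDL^2/\alpha_j^2$. The first term of (2) is therefore at most $CDL^8/(\beta m)$. The excess empirical error of the output is at most the sum of the quantities $\Delta$ over the executed levels. The second terms of (2) sum to at most $6L^2e^{-324L^2}\le1/N$, which is at most $D/(\beta m)$. This proves (6).

Now exchange a training index $i$ with a test index $i'$, and let $c'$ be the new cost. Then
$$c(f)-c'(f)=\frac{\ell(f_i,y_i)-\ell(f_{i'},y_{i'})}{m}.$$
Whenever level $j$ is reached, $Q_j$ has width at most $\alpha_j$, because `halve` checks the width before returning. Hence on $Q_j$ this difference ranges over an interval of length at most $2\alpha_j/m$.

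Couple the two runs as follows. As long as their releases agree, use the same sets $T$, and use a maximal coupling at each call to `pin`. Until the first disagreement, both runs have the same polytopes, guesses and blocks. By Lemmas 3(b) and 4, the first disagreement occurs at level $j$ with probability at most
$$2L^2\cdot\frac{2\alpha_j}{m\tau_j}=\frac{\beta}{12L\alpha_j}.$$
In that event both outputs lie in the common set $Q_j$, so they are at most $\alpha_j$ apart. If there is no disagreement, then either both runs abort with the same output, or both outputs lie in the same $Q_J$. Consequently,
$$\mathbf E\|f-f'\|_\infty\le J\cdot\frac{\beta}{12L}+\alpha_J\le\frac\beta2. \qquad\square$$

The proof uses the width of $Q_j$ at both exchanged points, and either may be any point of the full sample. This is where transduction is needed.

## 6 Implementation and Rates

In Section 6.1 we implement the algorithm and make it stable in the exact sense of Definition 1. Section 6.2 derives rates for familiar classes, and Section 6.3 gives a lower bound.

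### 6.1 Oracle Implementation

**Theorem 3.** *Let $\beta\in[1/m,1]$ and $D\ge1$ be given and satisfy (5). There is an oracle-polynomial time algorithm, with a random seed drawn independently of the training set, that outputs a convex combination $F$ of hypotheses. With probability at least $1-2^{-N}$ over the seed, it has uniform transductive stability $\beta$ and satisfies, for all labeled training sets simultaneously,*
$$\hat R_m(F)\le\min_K\hat R_m+\frac{CDL^9}{\beta m}. \tag{7}$$
*For such a seed and every labeling,*
$$\mathbf E_SR_u(F)\le\min_KR_N+\beta+\frac{CDL^9}{\beta m}. \tag{8}$$

**Proof:** Covering the whole cube shows that $\delta^2\mathcal E(\delta)\le N$. So we may assume $D\le N$.

Every polytope in the algorithm is a projection of one defined by $f\in K$, at most $3L^2N$ auxiliary variables, and polynomially many inequalities. Because guesses and releases are rounded, the coefficients have $O(\log N)$ bits. By Lemma 1 we can test emptiness, compute widths and reference points, minimize $c$, test membership in $\Theta$ and evaluate $G$, all in oracle-polynomial time.

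Each body $\Theta$ has dimension at most $N$ and diameter polynomial in $N$. It contains a known cube of side $\delta\ge1/(144Lm)$. Moreover, $1/\tau_j\le m^2$. So Lemma 2 applies to each of the at most $6L^3$ calls to `pin`. Choose the sampling errors to have sum at most $1/(16m)$. The mean of the implemented output is then within $1/(8m)$, in $\|\cdot\|_\infty$, of the mean $\bar f$ of the exact output.

Let $F$ be the average of $M$ independent runs, whose random bits form the seed. There are at most $3^N$ labeled training sets. Apply Hoeffding's inequality, with a union bound over these sets and the $N$ coordinates. For $M=CNm^2$, with probability at least $1-2^{-N}$,
$$\|F-\bar f\|_\infty\le\frac1{4m}\le\frac\beta4$$
holds for all labeled training sets.

By Theorem 2, an exchange changes $\bar f$ by at most $\beta/2$. It therefore changes $F$ by at most $\beta$. Since the loss is convex and 1-Lipschitz, (6) implies (7). Inequality (8) follows from (1), (7) and $\mathbf E_S\min_K\hat R_m\le\min_KR_N$. Finally, Lemma 1 expresses $F$ as a convex combination of hypotheses. $\square$

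If $K$ is given by explicit linear inequalities, the oracle is a linear program and the algorithm runs in ordinary polynomial time. An example is the set of soft labelings of a graph whose total variation along the edges is at most a given bound.

### 6.2 VC and Rademacher Classes

Say that $\mathcal H$ has *effective dimension* at most $d\ge1$ if, for every set $I$ of indices and independent uniform signs $\xi_i$,
$$\mathbf E\max_{h\in\mathcal H}\sum_{i\in I}\xi_ih(x_i)\le\sqrt{d|I|}. \tag{9}$$
By the classical chaining bound, a binary class of VC dimension $d$ has effective dimension at most $Cd$.

A class *$\alpha$-shatters* points $t_1,\dots,t_k$ if there are numbers $s_1,\dots,s_k$ with the following property. For every sign vector $y$, some member $h$ satisfies $y_i(h(t_i)-s_i)\ge\alpha$ for all $i$.

**Corollary 1.** *Suppose that $\mathcal H$ has effective dimension at most a known $d$. Then Theorem 3 holds for every $\beta\in[1/m,1]$ with error term $CdL^{11}/(\beta m)$. In particular, if $\beta=L^{11/2}\sqrt{d/m}\le1$, then both the stability and the expected excess test error are $O(L^{11/2}\sqrt{d/m})$.*

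**Proof:** The left side of (9) is unchanged when $\mathcal H$ is replaced by $K$. If $K$ $\alpha$-shatters $k$ points, then $\alpha k\le\sqrt{dk}$, so $k\le d/\alpha^2$.

The covering theorem of Alon et al. [1] gives $\mathcal E(\delta)\le C(1+k)\ln^2(2N/\delta)$, where $k$ is the largest size of a $\delta/4$-shattered set. For $\delta\ge1/(144Lm)$ the logarithm is $O(L)$. Hence (5) holds with $D=CdL^2$. $\square$

### 6.3 Lower Bound

The following is a transductive version of the lower bound of [11], and its proof uses the same idea.

**Lemma 5.** *Suppose that $\mathcal H$ $\alpha$-shatters $d\ge1$ points, that $0<\beta\le\alpha/2$, and that the loss is linear. There is a full sample of size $N$, with repeated points allowed, on which every $\beta$-stable algorithm satisfies, for some labeling,*
$$\mathbf E_SR_u-\min_KR_N\ge\min\Big\{\frac\alpha8,\ \frac{\alpha^2d}{16\beta m}\Big\}.$$

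**Proof:** Let $n=\min\{N,\lfloor\alpha N/(2\beta m)\rfloor\}\ge1$ and $d'=\min\{d,\lfloor N/n\rfloor\}$. Take $n$ copies of each of $d'$ shattered points, and fill the rest of the sample arbitrarily. Give each group of copies a common uniform sign and each remaining point its own uniform sign, all independently. Choosing a hypothesis according to the group signs gives
$$\mathbf E\min_KR_N\le\frac12-\frac{\alpha d'n}{2N}.$$

Changing one training label changes the output by at most $2\beta$. To see this, exchange the point out under the old labeling, and exchange it back in under the new one.

Given that a group member $i$ is a test point, the expected number of training points in its group is $(n-1)m/(N-1)\le nm/N$. Comparing the two signs of this group yields $\mathbf E[y_if_i\mid i\notin S]\le\beta nm/N\le\alpha/2$. For points outside the groups this expectation is zero. Hence
$$\mathbf ER_u\ge\frac12-\frac{\alpha d'n}{4N}.$$
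The claim follows from $d'n/N\ge\min\{1/2,\ \alpha d/(4\beta m)\}$. $\square$

For a class of VC dimension $d$ we may take $\alpha=1$. When $d/m\le\beta\le\min\{1/2,\sqrt{d/m}\}$, Lemma 5 gives excess test error at least $d/(16\beta m)$, and Corollary 1 gives at most $CL^{11}d/(\beta m)$. Thus, in the worst case over full samples, unlimited computation can improve on our algorithm by at most a polylogarithmic factor in this range.

## 7 Concluding Remarks

For VC classes in transduction, efficient weighted ERM suffices for efficient uniformly stable learning at the rate $\sqrt{d/m}$, up to logarithmic factors. The net that the general construction of [11] enumerates appears here only in a union bound.

The result has two limitations. First, its logarithmic factors and running time are large. It improves on subsampling only when $\beta m/d$ exceeds a high power of $\log(m+u)$, and we do not claim that it is practical.

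Second, the linear dependence on $d$ is proved only for transduction. In induction, a replacement example may lie at a point where the current polytope is still wide. Theorem 1 avoids this difficulty at the price of a factor $\sqrt d$. We do not know whether an oracle-efficient inductive algorithm must pay that price.
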